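\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Bay}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Maximum a Posteriori Estimation Is Not a Limit of Bayes Estimation for Any Sequence of Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassett and Deride showed that Bayes estimators for $0$-$1$ loss need not converge to the maximum a posteriori (MAP) estimator. We prove that changing the loss cannot repair this. For every sequence of nonnegative lower semi-continuous losses, convergence fails at some continuous posterior with a unique mode. On Hilbert space it fails even for linear least squares with a fixed log-concave prior. In finite dimensions we find the exact threshold: a class of local regularity admits a successful sequence of losses if and only if its unit ball is equicontinuous. We also show that the limits of Bayes estimators for bounded losses are exactly the estimators of the first Baire class, and we construct one sequence of losses whose Bayes estimators have precisely the MAP estimates as their limit points, for every posterior density.
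\end{abstract}

\section{Introduction}

This article determines when the MAP estimator is a limit of Bayes estimators. The textbook justification of MAP estimation is that it results from Bayes estimation under $0$-$1$ loss as the tolerance shrinks to zero \cite[\S4.1.2]{Robert}. Bassett and Deride \cite{BD} gave a continuous posterior with a unique mode for which this fails. They also proved that the Bayes estimators have limit points, all of them modes, when the posterior has a bounded level set with nonempty interior. This holds in particular for log-concave posteriors. Their counterexample defeats one family of losses. It leaves open whether the justification itself is wrong, or whether the $0$-$1$ loss was a poor choice.

We allow all nonnegative losses that are lower semi-continuous in the estimate, and obtain four results.

First, \emph{no sequence of losses works for all continuous posteriors with a unique mode}. The threshold is sharp (Theorem \ref{thm:main}). For posteriors that lie locally in a function space $E$, suitable losses exist exactly when the unit ball of $E$ is equicontinuous, and then a weighted sum of two $0$-$1$ losses suffices. For continuous densities in $W^{1,p}_\loc(\R^n)$ the condition is $p>n$. The same threshold decides whether the limit points in \cite{BD} can be turned into limits when there are two modes.

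Second, \emph{log-concavity does not help in infinite dimensions} (Theorem \ref{thm:hilbert}). There is a log-concave prior on Hilbert space for which every sequence of losses fails on some linear least squares problem with a unique solution.

Third, \emph{an estimator is a limit of Bayes estimators for bounded losses if and only if it is of the first Baire class} as a function of the posterior (Theorem \ref{thm:baire}). The property is therefore purely topological. The posterior variance has it and the posterior mode does not.

Fourth, \emph{the statement about limit points is true without hypotheses} if the losses are chosen suitably (Theorem \ref{thm:outer}). For one fixed sequence of bounded losses and every density on $\R^n$, the limit points of the Bayes estimates are exactly the modes.

Earlier impossibility theorems concern a single loss. Heinrich \cite{Heinrich} and Heinrich-Mertsching and Fissler \cite{HF} proved that no loss has the mode as its exact minimizer; see also \cite{DF}. Passing to a limit is the accepted way around this obstacle, and is called asymptotic elicitability \cite[\S3.5]{Gneiting}. It is stated in \cite[\S2.2]{DPS} that the mode is asymptotically elicitable on the continuous densities with a unique mode. Our first result refutes that statement for nonnegative lower semi-continuous scores. It does not affect the theorem proved there for Lipschitz densities. Evans and Jang \cite{EJ} obtain convergence when the maximum is well separated. Burger and Lucka \cite{BL} and Pereyra \cite{Pereyra} represent the MAP estimator of a log-concave model as an exact Bayes estimator, using a loss built from that model. In infinite dimensions, there are positive results on shrinking balls for Gaussian priors \cite{DLSV,Lambley}, and counterexamples for general measures \cite{LS}. These concern $0$-$1$ loss only.

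Several of our tools have precedents. Hiding a mode in a thin spike is the idea of \cite{Heinrich}, and the distant bumps are those of \cite{BD}. Alternating two perturbations to defeat a sequence of procedures is a standard device in nonparametric testing \cite{DL}. Theorem \ref{thm:baire} is an analogue of the topological criteria for consistent tests and estimates in \cite{LCS,DP,BSGM}. Selection by a slowly vanishing penalty is studied in \cite{Attouch}.

Section \ref{sec:bayes} fixes the framework, and Section \ref{sec:stab} contains two lemmas on minimizers of posterior risk. Section \ref{sec:counter} constructs the counterexamples. Section \ref{sec:conv} proves the positive results and the two characterizations.

As in \cite{BD,RW}, the superscripts $\nu$ and $\eta$ index sequences. The closed ball with center $\theta$ and radius $r$ is $\ball(\theta,r)$. A \emph{bump at $w$} is a function in $C_c^\infty(\R^n)$ with values in $[0,1]$ that equals $1$ at $w$ and nowhere else.

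\section{Bayesian Background}\label{sec:bayes}

The parameter space $\Theta$ is $\R^n$ with Lebesgue measure $\mu$, except in Section \ref{sec:hilbert}, where it is a separable Hilbert space and $\mu$ is a prior. Both kinds of estimator depend on the observation only through the posterior, so we work with its $\mu$-density $f$. Any density is a posterior: take it as the prior and let the observation be independent of the parameter, as in \cite{BD}. Multiplying $f$ by a positive constant changes neither estimator, and in Sections \ref{sec:stab} and \ref{sec:counter} we do not normalize. On $\R^n$, a \emph{mode} or MAP estimate is a global maximizer of $f$.

A \emph{loss} is a function $L:\Theta\times\Theta\to[0,\infty]$, measurable in its second argument, that satisfies the following condition.

\begin{assumption}\label{ass}
For each $\theta$ and for $\mu$-almost every $z$,
\[
\liminf_\eta L(\theta^\eta,z)\ge L(\theta,z)\quad\text{whenever }\theta^\eta\to\theta\text{ weakly.}
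\]
\end{assumption}

On $\R^n$ this is ordinary lower semi-continuity, up to null sets. Spheres are null for the measures we use, so every nondecreasing function of $\norm{\theta-z}$ qualifies, including the $0$-$1$ loss. We require no boundedness, symmetry or convexity, and no relation between different members of a sequence of losses. Without Assumption \ref{ass}, every estimator would be a limit of Bayes estimators (Remark \ref{rem:vacuous}).

The posterior risk and the set of \emph{Bayes estimates} are
\[
R_L(\theta,f)=\int L(\theta,z)f(z)\,d\mu(z),\qquad
\Bay_L(f)=\{\theta: R_L(\theta,f)=\inf R_L(\cdot,f)\}.
\]
Given losses $L^\nu$, write $\Bay^\nu=\Bay_{L^\nu}$. The Bayes estimates \emph{converge to $\theta$ at $f$} if $\Bay^\nu(f)$ is eventually nonempty and every choice of $\theta^\nu\in\Bay^\nu(f)$ converges to $\theta$. The losses \emph{recover the MAP} on a family $\F$ if, at each $f\in\F$, the Bayes estimates converge to a mode of $f$. No uniformity in $f$ is required. The losses may depend on $\F$ but not on $f$. This restriction is needed, since any prescribed point $m$ is the Bayes estimate for $L(\theta,z)=\norm{\theta-m}$.

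We describe the regularity of posteriors as follows. A \emph{regularity class} is a Banach space $E$ of bounded continuous functions on $\R^n$ such that $\norm{g}_\infty\le\norm{g}_E$, translations are isometries of $E$, $C_c^\infty\subset E$, and multiplication by each $\chi\in C_c^\infty$ is bounded on $E$. We write $f\in E_\loc$ if $\chi f\in E$ for all $\chi\in C_c^\infty$. We call $E$ \emph{equicontinuous} if
\[
\omega_E(r):=\sup\{|g(y)-g(0)|:\norm{g}_E\le1,\ \norm{y}\le r\}\to0\quad\text{as }r\to0.
\]
H\"older spaces are equicontinuous, and so is $W^{1,p}\cap C_b$ for $p>n$, by Morrey's inequality. The space $C_b$ of bounded continuous functions is not, nor is $W^{1,p}\cap C_b$ for $1\le p\le n$. In these spaces the dilates $\psi(\eta\,\cdot)$ of a bump have bounded norm.

\section{Minimizers of Posterior Risk}\label{sec:stab}

The counterexamples are built by infinitely many perturbations. At each stage we need a record, preserved by later stages, that some loss has no Bayes estimate in a given ball.

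A \emph{certificate} $c=(L,K,\theta,a,b)$ consists of a loss, a closed ball, a point and real numbers $a<b$. A density $f$ \emph{obeys} $c$ if
\[
R_L(\theta,f)<a\qquad\text{and}\qquad\inf_K R_L(\cdot,f)>b.
\]

\begin{lemma}\label{lem:cert}
Let $f$ be a density. Let $f^\eta\to f$ in $L^1(\mu)$, with $0\le f^\eta\le Cf$ for some constant $C$.
\begin{enumerate}[(i)]
\item If $\Bay_L(f)$ is nonempty and disjoint from a closed ball $K$, then $f$ obeys a certificate with this $L$ and $K$.
\item If $f$ obeys a certificate, so does $f^\eta$ for all large $\eta$.
\item If $f^\eta$ obeys $(L,K,\theta,a,b)$ for all large $\eta$, then $\Bay_L(f)\cap K=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two observations. If $R_L(\theta,f)<\infty$, dominated convergence gives $R_L(\theta,f^\eta)\to R_L(\theta,f)$. If $\theta^\eta\to\bar\theta$ weakly, then
\begin{equation}\label{eq:fatou}
\liminf_\eta R_L(\theta^\eta,f^\eta)\ge R_L(\bar\theta,f).
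\end{equation}
This follows from Assumption \ref{ass} and Fatou's lemma, applied along subsequences on which $f^\eta\to f$ almost everywhere.

(i) The ball $K$ is weakly sequentially compact. By \eqref{eq:fatou} with $f^\eta=f$, the risk attains its minimum over $K$. This minimum strictly exceeds the risk of any $\theta\in\Bay_L(f)$. Choose $a<b$ strictly between the two values.

(ii) The first inequality of the certificate persists by the first observation. If the second failed infinitely often, there would be points $\theta^\eta\in K$ with $R_L(\theta^\eta,f^\eta)\le b$ along a subsequence. A weakly convergent further subsequence would contradict \eqref{eq:fatou}.

(iii) By \eqref{eq:fatou}, $R_L(\theta,f)\le a$. For $\theta'\in K$, the risk $R_L(\theta',f)$ is either infinite or equal to $\lim_\eta R_L(\theta',f^\eta)\ge b$.
\end{proof}

For the positive results we need to realize a choice among finitely many actions as an estimation problem.

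\begin{lemma}\label{lem:finite}
Let $w_1,\dots,w_k\in\R^n$ be distinct, and let $\psi_1,\dots,\psi_k$ be bounded measurable functions. There is a bounded loss $L$, smooth in $\theta$, such that for every density $f$,
\[
\Bay_L(f)=\Big\{w_i:\int\psi_if=\min_j\int\psi_jf\Big\}.
\]
\end{lemma}

\begin{proof}
Take $c>\max_i\sup|\psi_i|$ and bumps $\beta_i$ at $w_i$ with disjoint supports. Put $L(\theta,z)=2c+\sum_i\beta_i(\theta)(\psi_i(z)-c)$. Each number $\int(\psi_i-c)f$ is negative, and the claim follows.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{Continuous posteriors}

When $E$ is not equicontinuous, a peak can be raised without disturbing any given finite set of certificates.

\begin{lemma}\label{lem:raise}
Let $E$ be a regularity class that is not equicontinuous. For each $\rho>0$ there is $\kappa(\rho)\ge1$ with the following property. Let $f$ be a positive continuous density that obeys finitely many given certificates. Let $U=\ball(m,\rho)$ satisfy $\max_Uf=f(m)$, and let $0<\kappa(\rho)\delta<\min_Uf$. Then there is $u\in E$, vanishing outside $U$, such that
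\begin{enumerate}[(i)]
\item $\norm{u}_E\le\kappa(\rho)\delta$, and $f+u$ obeys the same certificates;
\item $\max_U(f+u)=f(m)+\delta$, and this maximum is attained at a single point, which is interior to $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By translation invariance we may take $m=0$. There are $g^\eta$ in the unit ball of $E$ and $y^\eta\to0$ such that $d^\eta=g^\eta(y^\eta)-g^\eta(0)$ is bounded away from zero. Let $\chi$ be a bump at $0$ that is positive exactly on the interior of $U$, and put
\[
h^\eta=\chi\cdot\big(g^\eta(\cdot+y^\eta)-g^\eta\big)/d^\eta .
\]
Then $h^\eta(0)=1$, and $\kappa(\rho):=2\sup_\eta\norm{h^\eta}_E$ is finite. For $\phi\in L^2$,
\[
\Big|\int h^\eta\phi\Big|\le\norm{(\chi\phi)(\cdot-y^\eta)-\chi\phi}_{L^1}/|d^\eta|\to0 .
\]
By Mazur's lemma, some convex combinations $u^\eta$ of these functions tend to $0$ in $L^2$. They vanish outside $U$, so they also tend to $0$ in $L^1$. They satisfy $u^\eta(0)=1$ and $\norm{u^\eta}_E\le\kappa(\rho)/2$.

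By the intermediate value theorem there is $t^\eta\in(0,\delta]$ with $\max_U(f+t^\eta u^\eta)=f(0)+\delta$. We have $0<f+t^\eta u^\eta\le2f$. By Lemma \ref{lem:cert}(ii), we can fix $\eta$ so that this function obeys the certificates. Let $m'$ maximize it over $U$. The point $m'$ is interior, since $u^\eta$ vanishes on the boundary of $U$. Finally set
\[
u(z)=t^\eta u^\eta(z)-\epsilon\chi(z)\norm{z-m'}^2 .
\]
This gives (ii). For small $\epsilon>0$ it gives (i), again by Lemma \ref{lem:cert}(ii).
\end{proof}

The next theorem shows that any losses which succeed on the easy cases, as the $0$-$1$ losses do, must fail in two ways.

\begin{theorem}\label{thm:counter}
Let $E$ be a regularity class that is not equicontinuous, for example $C_b(\R^n)$. Suppose that the losses $L^\nu$ recover the MAP on the densities in $E_\loc$ that have a unique mode and vanish at infinity.
\begin{enumerate}[(a)]
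\item There are a density $f\in E_\loc$ with a unique mode and indices $\nu_1<\nu_2<\cdots$ such that $\Bay^{\nu_k}(f)\cap\ball(0,k)=\emptyset$ for every $k$.
\item There is a density $f\in E_\loc$ that vanishes at infinity and has exactly two modes, such that the Bayes estimates converge to neither.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi(z)=e^{-\norm z^2}$, $m_0=0$, $h_0=1$ and $U_0=\ball(0,1)$. Note that $\varphi>1/3$ on $U_0$. In both parts we construct positive densities $f_k\in E_\loc$ that equal $\varphi$ outside a bounded set. Each has a unique mode $m_k$, of height $h_k$, and we choose balls $U_k=\ball(m_k,\rho_k)$ with $\rho_k\le2^{-k}$.

(a) We alternately place the mode far away and bring it back. Start with $f_0=\varphi$. Suppose that $f_k$ and $U_k\subset U_0$ have been chosen, and that $f_k$ obeys certificates $c_1,\dots,c_k$. Put $\delta=2^{-k-4}/\kappa(\rho_k)$.

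Choose $w$ with $\norm w>k+2$ such that $\ball(w,1)$ misses the supports of all earlier perturbations. For a bump $\psi$ at $w$ supported in this ball, set
\[
g=f_k+(h_k+\delta/2-\varphi)\psi .
\]
The unique mode of $g$ is $w$, and its height is $h_k+\delta/2$. By Lemma \ref{lem:cert}(ii), we may shrink the support of $\psi$ until $g$ obeys $c_1,\dots,c_k$ and $\int(g-f_k)\le2^{-k}$. By hypothesis, the Bayes estimates at $g$ converge to $w$. Hence there is an index $\nu_{k+1}$, larger than the earlier ones, for which $\Bay^{\nu_{k+1}}(g)$ is nonempty and misses $\ball(0,k+1)$. Let $c_{k+1}$ be the certificate given by Lemma \ref{lem:cert}(i).

Apply Lemma \ref{lem:raise} to $g$, $U_k$ and $\delta$, and let $f_{k+1}=g+u_k$ be the result. The lemma applies because $\norm{u_j}_E\le2^{-j-4}$ for each $j$, so that all our densities exceed $1/3-1/8>1/8$ on $U_0$. The density $f_{k+1}$ obeys $c_1,\dots,c_{k+1}$. Its unique mode $m_{k+1}$ is interior to $U_k$ and has height $h_{k+1}=h_k+\delta$. Choose $U_{k+1}\subset U_k$.

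The series $\sum u_k$ converges in $E$. The distant perturbations are smooth, their supports are locally finite, and their integrals are summable. Thus $f_k$ converges, locally uniformly and in $L^1$, to a positive density $f\in E_\loc$. Outside $U_0$ we have $f_k\le f$, and on $U_0$ we have $f_k\le f+1/8\le2f$. Lemma \ref{lem:cert}(iii) gives $\Bay^{\nu_k}(f)\cap\ball(0,k)=\emptyset$ for every $k$.

Let $m$ be the common point of the balls $U_k$. Then $f(m)=\lim f_k(m_k)=\lim h_k$. Any other point $z$ is affected by only finitely many perturbations, so $f(z)=f_k(z)\le h_k<f(m)$ for large $k$. Hence $m$ is the unique mode.

(b) Now two peaks overtake each other in turn. Put $\epsilon_1=2^{-6}/\kappa(1)$ and
\[
f_1=\varphi+(1+\epsilon_1-\varphi)\psi,
\]
where $\psi$ is a bump at a point $m_1$ of norm $3$, supported in $\ball(m_1,1)$. Choose $U_1$ so that $f_1>1/3$ on it. For $k\ge1$ we maintain the following: $U_k$ lies in $U_0$ for even $k$ and in $U_1$ for odd $k$, and
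\[
\max_{U_{k-1}}f_k=f_k(m_{k-1})=h_{k-1},\qquad
0<h_k-h_{k-1}=\epsilon_k\le 2^{-k-5}/\kappa(\rho_{k-1}).
\]

Given $f_k$, choose an index $\nu_k$, larger than the earlier ones, for which $\Bay^{\nu_k}(f_k)$ is nonempty and misses whichever of $U_0,U_1$ does not contain $m_k$. Record this in a certificate. Put $\epsilon_{k+1}=\min\{\epsilon_k,2^{-k-6}/\kappa(\rho_k)\}$. Apply Lemma \ref{lem:raise} on $U_{k-1}$ with $\delta=\epsilon_k+\epsilon_{k+1}$, preserving all certificates recorded so far. The perturbation has norm at most $2^{-k-4}$, so the lemma applies as before. The result $f_{k+1}$ has a unique mode $m_{k+1}$, of height $h_k+\epsilon_{k+1}$. Choose $U_{k+1}$ in the interior of $U_{k-1}$.

As in (a), $f_k$ converges to some $f\in E_\loc$ with $f_k\le2f$. The modes of $f$ are the common point of the even balls and the common point of the odd balls. These are interior to $U_0$ and $U_1$ respectively. By Lemma \ref{lem:cert}(iii), $\Bay^\nu(f)$ misses each of $U_0$ and $U_1$ for infinitely many $\nu$.
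\end{proof}

\subsection{Log-concave posteriors on Hilbert space}\label{sec:hilbert}

Without Lebesgue measure, MAP estimates are defined through small balls. Let $\Pi$ be a posterior and $M_r=\sup_\theta\Pi(\ball(\theta,r))$. A point $\theta$ is a \emph{strong mode} \cite{DLSV} if $\Pi(\ball(\theta,r))/M_r\to1$ as $r\to0$. It is a \emph{generalized mode} \cite{CHKP} if for every positive sequence $r^\eta\to0$ there are $\theta^\eta\to\theta$ with $\Pi(\ball(\theta^\eta,r^\eta))/M_{r^\eta}\to1$. Every strong mode is a generalized mode.

Let $\Theta$ be the Hilbert sum of the Euclidean spaces $\R^{d_N}$, where $d_N=4^N$ and $N\ge1$. Write $z_N$ for the $N$th block of $z$, and $e_N$ for the first basis vector of that block. Put
\[
y_N=z_N/(2N)\quad(N\text{ even}),\qquad y_N=z_N\quad(N\text{ odd}).
\]
Under our prior $\mu$, the $y_N$ are independent and uniform on the $\ell^1$ unit balls of their blocks. Then
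\begin{equation}\label{eq:conc}
\int\norm{y_N}^2d\mu=\frac{2d_N}{(d_N+1)(d_N+2)}\le\frac2{4^N},\qquad
\mu(\norm{y_N}_1\le t)=t^{d_N}
\end{equation}
for $0\le t\le1$. So $\mu$ is a probability measure on $\Theta$, carried by the closed convex set
\[
D=\{z\in\Theta:\norm{y_N}_1\le1\text{ for all }N\}.
\]
It is symmetric. It is log-concave, being a weak limit of uniform distributions on finite-dimensional convex bodies \cite{Borell}. Conditioning on all blocks but the first shows that spheres are null.

Call a point of $D$ \emph{inner} if it has finitely many nonzero blocks, each with $\norm{y_N}_1<1$. The following lemma is proved in Appendix \ref{app}. It parallels the description of modes for uniform priors in \cite{CHKP}.

\begin{lemma}\label{lem:modes}
Let $\Phi:D\to\R$ be bounded and continuous. The generalized modes of the posterior proportional to $e^{-\Phi}\mu$ are exactly the minimizers of $\Phi$. An inner minimizer is a strong mode.
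\end{lemma}

Both families in the next theorem therefore consist of log-concave posteriors with exactly one generalized mode. In the first, that point is also a strong mode. The second consists of linear least squares problems, which correspond to linear observations in Gaussian noise.

\begin{theorem}\label{thm:hilbert}
No sequence of losses recovers the MAP on either of the following families of densities $e^{-\Phi}$, even if the Bayes estimates are only required to converge weakly.
\begin{enumerate}[(a)]
\item $\Phi$ is bounded, continuous and convex on $D$, and has a unique minimizer, which is inner.
\item $\Phi(z)=\norm{Az-x}^2$ is bounded on $D$, where $A$ is a compact injective linear operator on $\Theta$ and $x\in A(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $L^\nu$ recovers the MAP on one of the families. We use potentials
\[
\Phi=\sum_N4^{-N}q_N ,
\]
where each $q_N$ is continuous and convex, with $|q_N|\le(N+1)^2$ on $D$. These potentials are continuous and have a common bound on $D$. The domination required in Lemma \ref{lem:cert} is then automatic, and convergence of potentials in $\mu$-probability implies convergence of densities in $L^1(\mu)$.

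Start with $q_N=\norm{y_N}_1$ in case (a), and with $q_N=\norm{y_N}^2$ in case (b). Stage $k$ makes two changes, involving two blocks that have not been used before.

\emph{Moving the mode away.} Choose an even $N$, larger than $k$ and than all block indices used so far. Replace $q_N$ by
\[
\text{(a)}\quad\norm{y_N-e_N/2}_1,\qquad\qquad\text{(b)}\quad\norm{y_N-e_N/2}^2 .
\]
The change in $\Phi$ tends to zero uniformly as $N\to\infty$. By Lemma \ref{lem:cert}(ii), we can take $N$ so large that the certificates from earlier stages are still obeyed. The new potential belongs to the family, as we check below, and its minimizer has $z_N=Ne_N$. This minimizer lies outside the weakly closed set $\ball(0,k)$. So for some index $\nu_k$, larger than the earlier ones, the set of Bayes estimates is nonempty and misses $\ball(0,k)$. Record this in a certificate.

\emph{Moving it back.} Choose an odd $M>N$ and make the replacements
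\begin{align*}
\text{(a)}\quad&q_N=\max\big\{\norm{y_N-e_N/2}_1+\norm{y_M}_1-1,\ \norm{y_N}_1-\tfrac12\big\},\\
\text{(b)}\quad&q_N=\big\lVert y_N-\tfrac12(1-N\langle y_M,e_M\rangle)e_N\big\rVert^2,\qquad q_M=\norm{y_M-e_M/N}^2 .
\end{align*}
These functions are convex and satisfy the stated bounds. By \eqref{eq:conc}, $\norm{y_M}_1\to1$ and $\langle y_M,e_M\rangle\to0$ in probability as $M\to\infty$. Also $\norm{y_N-e_N/2}_1\ge\norm{y_N}_1-\frac12$. Hence in both cases the change in $\Phi$ tends to zero in probability. Take $M$ so large that all $k$ certificates are still obeyed.

We now identify the minimizers. The potential is a sum of terms depending on disjoint groups of blocks, each group being a single block or a pair $(N,M)$ from a completed stage. Consider such a pair. In case (a), $q_M=\norm{y_M}_1$ and $q_N\ge\norm{y_N}_1-\frac12$, with equality at $y_N=y_M=0$. So the contribution of the pair is least exactly at $y_N=y_M=0$. In case (b), its contribution vanishes exactly at $y_N=0$, $y_M=e_M/N$.

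The potentials converge uniformly on $D$ as $k\to\infty$, and this description applies also to their limit. In case (a), every intermediate minimizer is inner, and the limit has the unique minimizer $0$. In case (b), every intermediate potential and the limit vanish at a point $p\in D$; for the limit we use $z_M=y_M$ and $\sum N^{-2}<\infty$. Each then has the form $\norm{A(z-p)}^2$, where $A$ is block diagonal with respect to the groups. Its blocks are finite-dimensional and injective, and their norms tend to zero. So $A$ is compact and injective.

Thus the intermediate densities and the limit density $f$ all belong to the family. Lemma \ref{lem:cert}(iii) gives $\Bay^{\nu_k}(f)\cap\ball(0,k)=\emptyset$ for all $k$. This is a contradiction, because weakly convergent sequences are bounded.
\end{proof}

\section{Convergence Results}\label{sec:conv}

We return to $\R^n$, and from now on densities integrate to one.

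\subsection{The regularity threshold}

Let $A_rf(\theta)$ be the average of $f$ over $\ball(\theta,r)$. Fix a nonnegative function $\omega$ with $\omega(r)\to0$ as $r\to0$. A mode $m$ is \emph{$\omega$-regular} if
\[
f(m)-A_rf(m)=O(\omega(r))\quad\text{as }r\to0 .
\]
This condition says nothing about the tails of $f$. Choose positive numbers $\lambda_\nu\to0$ with $\omega(1/\nu)/\lambda_\nu\to0$, and let $v_\nu$ be the volume of $\ball(0,1/\nu)$. The \emph{two-step loss} is
\begin{equation}\label{eq:two}
L^\nu(\theta,z)=\one\{\norm{\theta-z}\ge1/\nu\}+v_\nu\lambda_\nu\one\{\norm{\theta-z}\ge1\}.
\end{equation}

To break ties between modes, fix a continuous surjection $\gamma:[0,\infty)\to\R^n$ and put $p(\theta)=\min\{t:\gamma(t)=\theta\}$. The function $p$ is injective, and its sublevel sets $\gamma([0,t])$ are compact. The \emph{tie-breaking loss} is
\begin{equation}\label{eq:tie}
L^\nu(\theta,z)=\one\{\norm{\theta-z}\ge1/\nu\}+v_\nu\lambda_\nu\,p(\theta).
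\end{equation}

\begin{proposition}\label{prop:pos}
Let $f$ be a bounded upper semi-continuous density that has a mode.
\begin{enumerate}[(i)]
\item If some mode is $\omega$-regular, then Bayes estimates for \eqref{eq:two} exist, every sequence of them is bounded, and all its limit points are modes.
\item If every mode is $\omega$-regular, then the Bayes estimates for \eqref{eq:tie} converge to a mode.
\end{enumerate}
\end{proposition}

\begin{proof}
The Bayes estimates are the maximizers of $A_{1/\nu}f+\lambda_\nu G$, where $G(\theta)=\int_{\ball(\theta,1)}f$ in (i) and $G=-p$ in (ii). The function $A_rf$ is continuous and vanishes at infinity, so maximizers exist in both cases. Let $\theta^\nu$ be any sequence of them, and let $m$ be an $\omega$-regular mode. Comparison with $m$ gives
\[
A_{1/\nu}f(\theta^\nu)+\lambda_\nu G(\theta^\nu)\ge f(m)+\lambda_\nu G(m)-o(\lambda_\nu).
\]
Since $A_{1/\nu}f\le f(m)$ and $G$ is bounded above, it follows that
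\begin{equation}\label{eq:select}
\liminf_\nu G(\theta^\nu)\ge G(m),\qquad A_{1/\nu}f(\theta^\nu)\to f(m).
\end{equation}
By the second relation and upper semi-continuity, every limit point of $\theta^\nu$ is a mode.

In (i), $G(m)>0$ and $G$ vanishes at infinity. The first relation in \eqref{eq:select} then shows that $\theta^\nu$ is bounded.

In (ii), take $m$ to minimize $p$ over the closed set of modes. By \eqref{eq:select}, $\theta^\nu$ is bounded, and each limit point is a mode at which $p\le p(m)$. Since $p$ is injective, that mode is $m$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a regularity class $E$, the following are equivalent.
\begin{enumerate}[(i)]
\item $E$ is equicontinuous.
\item Some sequence of losses recovers the MAP on the densities in $E_\loc$ with a unique mode.
\item The two-step losses do so, for suitable $\lambda_\nu$.
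\item Some sequence of losses recovers the MAP on the densities in $E_\loc$ that vanish at infinity and have at most two modes.
\item Some sequence of losses recovers the MAP on all densities in $E_\loc$ that have a mode.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), every mode of a density in $E_\loc$ is $\omega_E$-regular. Proposition \ref{prop:pos} with $\lambda_\nu=\omega_E(1/\nu)^{1/2}$ gives (iii) and (v). These imply (ii) and (iv) respectively. If (i) fails, parts (a) and (b) of Theorem \ref{thm:counter} contradict (ii) and (iv) respectively.
\end{proof}

\begin{corollary}\label{cor}
Among densities on $\R^n$ with a unique mode:
\begin{enumerate}[(i)]
\item no sequence of losses recovers the MAP on the continuous ones;
\item some sequence recovers it on the continuous ones in $W^{1,p}_\loc$ if and only if $p>n$;
\item the two-step losses with $\lambda_\nu=1/\log(e\nu)$ recover it on all locally H\"older ones, whatever the exponent.
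\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), take $E=C_b$ and $E=W^{1,p}\cap C_b$. For (iii), apply Proposition \ref{prop:pos} with $\omega(r)=1/\log^2(e/r)$.
\end{proof}

The counterexample in \cite{BD} is locally H\"older, so part (iii) repairs it. Part (i) shows that no repair covers all continuous posteriors.

\subsection{The limits of Bayes estimators}

Let $\F$ be any family of densities. Give it the weakest topology in which $f\mapsto\int\phi f$ is continuous for every bounded measurable $\phi$. An estimator $T:\F\to\R^n$ is of the \emph{first Baire class} if the preimage of every open set is a countable union of closed subsets of $\F$. Every pointwise limit of continuous maps has this property.

\begin{theorem}\label{thm:baire}
There are bounded losses whose Bayes estimates converge to $T(f)$ at every $f\in\F$ if and only if $T$ is of the first Baire class. The losses can then be chosen smooth in $\theta$.
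\end{theorem}

\begin{proof}
\emph{Necessity.} Let $L$ be a bounded loss and $K$ a closed ball. We first show that $V(f)=\min_KR_L(\cdot,f)$ is lower semi-continuous on $\F$. Let $\ell_{\theta,r}$ be the essential infimum of the family $\{L(\theta',\cdot):\norm{\theta'-\theta}<r\}$. It is the infimum of a countable subfamily, and it lies below each member almost everywhere. By Assumption \ref{ass}, $\ell_{\theta,1/j}$ increases almost everywhere to $L(\theta,\cdot)$ as $j\to\infty$.

Suppose $V(f)>b$. For each $\theta\in K$ there is $r>0$ with $\int\ell_{\theta,r}f>b$. Finitely many of the corresponding open balls cover $K$. Their inequalities $\int\ell_{\theta,r}g>b$ define a neighborhood of $f$ on which $V(g)>b$, as required.

Consequently the set
\[
\{f:\Bay_L(f)\cap K\ne\emptyset\}=\{f:V(f)\le R_L(\theta,f)\text{ for all }\theta\}
\]
is closed. If the Bayes estimates converge to $T$ and $O\subset\R^n$ is open, then
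\[
T^{-1}(O)=\bigcup_K\bigcup_{N}\bigcap_{\nu\ge N}\{f:\Bay^\nu(f)\cap K\neq\emptyset\},
\]
where $K$ runs over the closed balls in $O$ with rational center and radius.

\emph{Sufficiency.} For each $k\ge1$ there are closed sets $F_{k,1},F_{k,2},\dots$ covering $\F$, and points $t_{k,i}$, such that $\norm{T-t_{k,i}}\le2^{-k}$ on $F_{k,i}$. The complement of $F_{k,i}$ is a union of basic open sets. Countably many of them suffice, because they are also open in the separable $L^1$ metric. Let $\phi_1,\phi_2,\dots$ list all the test functions occurring in these basic sets, scaled so that $|\phi_j|\le1$. Define vectors in $\ell^2$ by
\[
\xi(z)=(2^{-j}\phi_j(z))_{j\ge1},\qquad\bar\xi(f)=\int\xi f .
\]
The set $\bar\xi(\F)$ is totally bounded, and
\begin{equation}\label{eq:sep}
f\notin F_{k,i}\quad\Longrightarrow\quad\dist\big(\bar\xi(f),\bar\xi(F_{k,i})\big)>0 .
\end{equation}

Given $\nu$, take a finite $1/\nu$-net $Y\subset\bar\xi(\F)$. For $y\in Y$, let $i_k(y)$ be the least $i$ with $\dist(y,\bar\xi(F_{k,i}))\le1/\nu$, and put $s_k(y)=t_{k,i_k(y)}$. Let $k(y)$ be the largest $k\le\nu$ such that
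\[
\norm{s_{l+1}(y)-s_l(y)}\le2^{1-l}\quad\text{for all }1\le l<k .
\]
Choose distinct points $w_y$ with $\norm{w_y-s_{k(y)}(y)}\le1/\nu$. Let $L^\nu$ be the loss of Lemma \ref{lem:finite} for these points and the quadratic scores $\psi_y(z)=\norm{y-\xi(z)}^2$. The integral $\int\psi_yf$ differs from $\norm{y-\bar\xi(f)}^2$ by a term independent of $y$. So every Bayes estimate at $f$ is a point $w_y$ with $\norm{y-\bar\xi(f)}\le1/\nu$.

Fix $f$ and $k$, and let $\nu$ be large. By \eqref{eq:sep}, for every such $y$ and every $l\le k$, the index $i_l(y)$ is the least $i$ with $f\in F_{l,i}$. Hence $\norm{s_l(y)-T(f)}\le2^{-l}$ for $l\le k$. This gives $k(y)\ge k$, and
\[
\norm{w_y-T(f)}\le\frac1\nu+2^{-k}+\sum_{l\ge k}2^{1-l}=\frac1\nu+5\cdot2^{-k}.
\]
Since $k$ is arbitrary, the Bayes estimates converge to $T(f)$.
\end{proof}

For example, on densities on the line with a finite second moment, the variance is the pointwise limit of the variances of the clipped variables $\max\{-j,\min\{z,j\}\}$. It is therefore a limit of Bayes estimators. By Corollary \ref{cor}(i), the mode of a continuous density is not of the first Baire class.

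\begin{remark}\label{rem:vacuous}
The same scores show why Assumption \ref{ass} is needed. Choose the $\phi_j$ so that $\bar\xi$ is injective, and let $T$ be arbitrary. Since $\F$ has at most the cardinality of the continuum, there are distinct points $w_f$ with $\norm{w_f-T(f)}\le1/\nu$. Put $L^\nu(w_f,z)=\norm{\bar\xi(f)-\xi(z)}^2$, and $L^\nu(\theta,z)=2$ for all other $\theta$. The unique Bayes estimate at $f$ is then $w_f$.
\end{remark}

\subsection{Limit points}

We finish with the conclusion about limit points, which survives for all posteriors. For an arbitrary density put
\[
f^*(\theta)=\lim_{r\to0}\ \esssup_{\ball(\theta,r)}f\in[0,\infty].
\]
Then $f^*=f$ for continuous densities, and for the upper semi-continuous densities defined in \cite[\S3.2]{BD}.

\begin{theorem}\label{thm:outer}
There is a sequence of bounded losses, smooth in $\theta$, with the following property. For every density $f$ on $\R^n$, the sets $\Bay^\nu(f)$ are nonempty, and for every choice of $\theta^\nu\in\Bay^\nu(f)$ the limit points of $\theta^\nu$ are exactly the maximizers of $f^*$.
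\end{theorem}

\begin{proof}
Each loss will test one small cube. Its Bayes estimate will be the center of the cube if the test succeeds, and a distant point otherwise.

Let $\mathcal D_j$ be the finite set of closed dyadic cubes of side $2^{-j}$ in $[-j,j]^n$. Write $f_Q$ for the average of $f$ over $Q$, and put $H_j=\max_{S\in\mathcal D_j}f_S$. By the Lebesgue differentiation theorem, $H_j\le\sup f^*$ and $H_j\to\sup f^*$. For each dyadic cube $Q$, fix a list $P_1,P_2,\dots$ in which every dyadic subcube of $Q$ occurs infinitely often.

A \emph{test} is a quadruple $(j,S,Q,i)$ with $S,Q\in\mathcal D_j$ and $i\ge1$. Using the list for $Q$, put $\Delta_l=f_{P_l}-f_S+1/j$. The density $f$ \emph{passes} the test if
\[
f_S\ge f_{S'}-\frac1j\quad(S'\in\mathcal D_j),\qquad
\Delta_i\ge\frac1i,\qquad
\Delta_l\le\frac2l\quad(l<i).
\]
It passes \emph{strictly} if all these inequalities are strict. There are finitely many inequalities, each of the form $\int\psi f\ge0$ with $\psi$ bounded and independent of $f$.

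Enumerate the tests by $\nu$, and define $L^\nu$ by Lemma \ref{lem:finite}. To the center of $Q$ assign the function $0$. To each inequality assign its function $\psi$ and a further point of norm at least $\nu$. Then the center is a Bayes estimate only if $f$ passes, and it is the only Bayes estimate if $f$ passes strictly.

For each $j$, a density passes only finitely many tests. Indeed, suppose it passes $(j,S,Q,i)$, and choose $l>2i$ with $P_l=P_i$. Then $\Delta_l>2/l$, so it fails $(j,S,Q,i')$ for every $i'>l$.

Let $\theta$ be a limit point of Bayes estimates. It is a limit of centers from distinct passed tests, and along these $j\to\infty$. The corresponding cubes $P_i$ shrink to $\theta$ and satisfy $f_{P_i}\ge H_j-2/j$. Hence $f^*(\theta)=\sup f^*$.

Conversely, let $m$ maximize $f^*$, and let $j>\norm m$. The cubes of $\mathcal D_j$ that contain $m$ cover a neighborhood of it. One of them, $Q$, therefore satisfies $\esssup_Qf\ge f^*(m)\ge H_j$. Choose $S$ with $f_S=H_j$. Some dyadic subcube of $Q$ has average greater than $H_j-1/j$, so $\Delta_i>1/i$ for some $i$. For the least such $i$, the test $(j,S,Q,i)$ is passed strictly. Letting $j\to\infty$ shows that $m$ is a limit point of every sequence of Bayes estimates.
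\end{proof}

These estimates are allowed to leave every bounded set along subsequences, and this cannot be avoided. If they were bounded for every continuous density with a unique mode, they would converge to that mode, contrary to Corollary \ref{cor}(i).

\appendix
\section{Proof of Lemma \ref{lem:modes}}\label{app}

\begin{proof}
We have $\ball(0,r)=\frac12\ball(\theta,r)+\frac12\ball(-\theta,r)$. Log-concavity and symmetry therefore give
\[
\mu(\ball(\theta,r))\le\mu(\ball(0,r))\quad\text{for all }\theta .
\]
In particular the right side is positive. If $\theta$ is inner, equality holds for small $r$. Indeed, translation by $\theta$ moves only finitely many blocks, and the joint density of those blocks takes the same constant value near $0$ and near $\theta$.

Put $g=e^{-\Phi}$ on $D$ and $g=0$ elsewhere, and define
\[
G_r(\theta)=\frac1{\mu(\ball(0,r))}\int_{\ball(\theta,r)}g\,d\mu .
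\]
Then $G_r(\theta)\le\sup_{\ball(\theta,r)}g$ for all $\theta$, and $G_r(\theta)\to g(\theta)$ at inner points. Inner points are dense in $D$, so $\sup G_r\to\sup g>0$.

Let $r^\eta\to0$. Since $g$ is upper semi-continuous,
\[
\limsup_\eta G_{r^\eta}(\theta^\eta)\le g(\theta)\quad\text{whenever }\theta^\eta\to\theta .
\]
For $\theta\in D$, a sequence of inner points that approaches $\theta$ slowly enough satisfies $G_{r^\eta}(\theta^\eta)\to g(\theta)$. Thus $G_{r^\eta}$ hypo-converges to $g$.

Finally, $\Pi(\ball(\theta,r))/M_r=G_r(\theta)/\sup G_r$. It follows that the generalized modes are exactly the maximizers of $g$, and that an inner maximizer is a strong mode.
\end{proof}

\end{document}
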